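# A Sharp Penalty Threshold for the Persistence of Local Saddle Points under the Mangasarian–Fromovitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhang, and Zhou showed that the weak second-order sufficient conditions yield a local saddle point for a class of augmented Lagrangians. Assuming also the Mangasarian–Fromovitz condition, we determine how much of this conclusion survives $C^2$-small perturbations of the data. There is an explicit threshold $r^\sharp\in[0,+\infty]$ for the penalty parameter. Above it, every nearby local minimizer of every nearby problem gives a local saddle point. Below it, arbitrarily close problems have no nearby local saddle point. The threshold is finite exactly under a facial second-order condition, which lies strictly between the weak conditions and the standard conditions for all multipliers. Saddle points on a fixed small ball persist exactly under the latter conditions.

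## 1. Introduction

We study the nonlinear program

$$
\begin{aligned}
\min\quad & f(x),\qquad x\in\mathbb R^n,\\
\text{s.t.}\quad & c_i(x)\le 0,\quad i=1,\dots,m,\\
& c_i(x)=0,\quad i\in E=\{m+1,\dots,m+l\},
\end{aligned}\tag{P}
$$

whose data are of class $C^2$. Its ordinary Lagrangian is

$$
L(x,\lambda)=f(x)+\lambda^Tc(x),\qquad \lambda\in\mathbb R^m_+\times\mathbb R^l. \tag{1.1}
$$

Without convexity, $L$ may have no saddle point. The augmented Lagrangian of Hestenes [1], Powell [2], and Rockafellar [3] addresses this by adding a penalty term with parameter $r$. Sun et al. [4] studied saddle points for more general augmenting terms. For one such class, Zhao, Zhang, and Zhou [5] replaced the standard second-order sufficient conditions, posed on a subspace, by weak conditions posed on the critical cone. The quadratic case appears in [6, Theorem 7.4], and cone constraints are treated in [7].

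For the quadratic augmenting term, the weak conditions are equivalent to quadratic growth of the augmented Lagrangian, with constants that are uniform over nearby multipliers of the same problem; see Fernández and Solodov [8] and Hang and Sarabi [9]. Rockafellar [10] characterized local saddle points of convex-concave type. When the problem itself varies, the classical hypothesis is that of Kojima [11]: the Mangasarian–Fromovitz constraint qualification (MFCQ) together with the standard conditions for every multiplier.

We ask how far Kojima's hypothesis can be weakened toward that of [5] if the saddle point is to survive small errors in the data. At a point satisfying MFCQ and the weak conditions, we prove the following for every augmented Lagrangian in the class of [5].

1. An explicit number $r^\sharp$ separates the penalty parameters that work at all nearby minimizers of all nearby problems from those that, after an arbitrarily small perturbation, work at none (Theorems 3.5 and 3.7). It is finite exactly under the facial condition of Definition 2.3.
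2. If the active gradients are linearly independent and the facial condition fails, a single arbitrarily small perturbation removes all nearby local saddle points for all $r$ (Theorem 3.8).
3. If the saddle inequality must hold on a fixed small ball, Kojima's hypothesis is necessary, even when $r$ may depend on the perturbation (Theorem 3.9).

To our knowledge, the facial condition, the threshold, and these lower bounds are new. Several ingredients have precedents. Tests over faces of the critical cone occur in Dontchev and Rockafellar [12]. Lemma 3.4 is a perturbed form of the isolation theorems of Robinson [13] and Anitescu [14]. The obstruction caused by a singular reduced Hessian was analyzed by Anstreicher and Wright [15]. Selecting multipliers by shifting right-hand sides is a familiar device of sensitivity analysis [16].

Section 2 collects definitions and known facts. Section 3 proves the results and ends with two examples.

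## 2. Notation and Definitions

The reference point is $x^*=0$, and $f(0)=0$. Let $N_\delta=\{x:\|x\|\le\delta\}$. We identify a problem with its data $(f,c)$ and measure distances between problems in $C^2(N_1)$. An *$\eta$-perturbation* is a problem at distance less than $\eta$ from (P). We write $B[d]=d^TBd$, and $\mathbf 1_K$ is the indicator vector of an index set $K$. The letters $\kappa$ and $C$ denote positive constants that may change from line to line.

Let $I\supseteq E$ be the set of constraints active at $0$, and let $\Lambda$ be the set of KKT multipliers at $0$. Put

$$
\begin{gathered}
a_i=\nabla c_i(0),\qquad H(\lambda)=\nabla^2_{xx}L(0,\lambda),\qquad J(\lambda)=E\cup\{i\le m:\lambda_i>0\},\\
T_K=\{d: a_i^Td=0,\ i\in K\},\qquad M=\{d\in T_{J(\lambda)}: a_i^Td\le0,\ i\in I\}.
\end{gathered}\tag{2.1}
$$

The critical cone $M$ does not depend on the choice of $\lambda\in\Lambda$.

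**Definition 2.1.** A pair $(x,\lambda)\in U\times(\mathbb R^m_+\times\mathbb R^l)$ is a *saddle point of $L_r$ on $U$* if

$$
L_r(x,\lambda')\le L_r(x,\lambda)\le L_r(y,\lambda)\qquad\text{for all } y\in U,\ \lambda'\in\mathbb R^m_+\times\mathbb R^l. \tag{2.2}
$$

It is a *local saddle point* if this holds for some neighborhood $U$ of $x$.

**Definition 2.2.** A multiplier $\lambda\in\Lambda$ satisfies the *weak* second-order sufficient conditions if $H(\lambda)[d]>0$ for all $d\in M\setminus\{0\}$. It satisfies the *standard* conditions (often called strong) if $H(\lambda)$ is positive definite on $T_{J(\lambda)}$.

We assume throughout:

**(H)** Some $\lambda^*\in\Lambda$ satisfies the weak conditions, and MFCQ holds at $0$. The latter means that $\sum_i\lambda_ia_i\ne0$ for every nonzero $\lambda\in\mathbb R^m_+\times\mathbb R^l$ supported in $I$.

In particular, $\Lambda$ is compact and convex, and $a_i\neq0$ for $i\in I$.

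**Definition 2.3 (facial condition).** A pair $(K,\lambda)$ is *admissible* if $\lambda\in\Lambda$ and $J(\lambda)\subseteq K\subseteq I$. An admissible pair is *definite* if $H(\lambda)$ is positive definite on $T_K$, which includes the case $T_K=\{0\}$. It is *singular* if $H(\lambda)$ is positive semidefinite but not positive definite on $T_K$.

The *facial condition* holds if every admissible pair with $K\ne\emptyset$ satisfies one of the following:

1. it is definite;
2. the vectors $a_i$, $i\in K$, are linearly independent, and $H(\lambda)[d]<0$ for some $d\in T_K$.

If every multiplier satisfies the standard conditions, all admissible pairs are definite, and the facial condition holds.

We use the following known facts; see [16] for (K1) and (K2), and [16, 17] for (K3).

**(K1)** The weak conditions imply $f(x)\ge\kappa\|x\|^2$ for feasible $x$ near $0$.

**(K2)** A local minimizer satisfying MFCQ is a KKT point. For each critical direction $d$ there, some multiplier has $\nabla^2_{xx}L[d]\ge0$.

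**(K3)** Let $D=\mathbb R^m_-\times\{0\}$, and let MFCQ hold at a feasible point $\bar x$. For all $x$ near $\bar x$ and all $c'$ near $c$ in $C^1$, the distance from $x$ to $\{c'\in D\}$ is at most $C\operatorname{dist}(c'(x),D)$.

**(K4)** (Finsler's lemma.) If $S\succeq0$ and $B$ is positive definite on $\ker S$, then $B+\rho S\succ0$ for large $\rho$.

**(K5)** If a quadratic form on a subspace vanishes at $d$ and is nonnegative near $d$, it is positive semidefinite, because $d$ is a local minimizer.

Fix $\delta_0\in(0,1)$ and $\eta_0>0$ so small that (K1) holds on $N_{\delta_0}$ and the following is true there for all $\eta_0$-perturbations: the constraints outside $I$ are inactive, MFCQ holds at feasible points, and KKT multipliers are uniformly bounded. Compactness and (K3) give one more fact.

**(K6)** Let $Q^k\to Q$ be $\eta_0$-perturbations. Every sequence of KKT pairs of $Q^k$ with $x^k\in N_{\delta_0}$ has a subsequence converging to a KKT pair of $Q$. If $Q$ attains its minimum over a closed ball in $N_{\delta_0}$ at an interior point, then $Q^k$ has minimizers over that ball for large $k$, and they accumulate only at minimizers of $Q$ over the ball.

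## 3. Persistence of Local Saddle Points

With $G=(c_1,\dots,c_m)$, the augmented Lagrangian of [5] is

$$
L_r(x,\lambda)=f(x)+\sum_{i\in E}\Big(\lambda_ic_i(x)+\frac r2c_i(x)^2\Big)+\inf_{u+G(x)\le0}\Big\{-\sum_{i=1}^m\lambda_iu_i+r\sigma(u)\Big\}. \tag{3.1}
$$

The function $\sigma:\mathbb R^m\to\mathbb R$ is subject to four requirements:

- (A1) $\sigma(0)=0$, and $\sigma>0$ elsewhere;
- (A2) in each variable, $\sigma$ is nonincreasing to the left of $0$ and nondecreasing to the right;
- (A3) $\sigma\in C^1$ and $\nabla\sigma(0)=0$;
- (A4) $\sigma$ is $C^2$ near $0$ and $\nabla^2\sigma(0)\succ0$.

The choice $\sigma(u)=\frac12\|u\|^2$ gives the classical function of [1–3].

By (A2), $\partial_i\sigma$ vanishes on $\{u_i=0\}$, so $\nabla^2\sigma(0)$ is diagonal. Denote its diagonal entries by $\omega_1,\dots,\omega_m$, and put $\omega_i=1$ for $i\in E$. For an index set $K$ and a definite pair $(K,\lambda)$, respectively, define

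$$
S_K=\sum_{i\in K}\omega_ia_ia_i^T,\qquad r(K,\lambda)=\min\{r\ge0:H(\lambda)+rS_K\succeq0\}. \tag{3.2}
$$

The threshold is

$$
r^\sharp=\begin{cases}\sup\{r(K,\lambda):(K,\lambda)\text{ definite}\},&\text{if the facial condition holds},\\ +\infty,&\text{otherwise}.\end{cases}\tag{3.3}
$$

The supremum in the first line is finite. Indeed, for $K\ne\emptyset$ the facial condition makes the set of $\lambda$ with $(K,\lambda)$ definite closed, hence compact, and $r(K,\cdot)$ is locally bounded there by (K4). A definite pair with $K=\emptyset$ contributes $0$.

The first two lemmas apply to any $C^2$ problem of the form (P).

**Lemma 3.1.** *For each $\theta\in(0,1)$ there is $\gamma>0$, depending only on $\sigma$ and $\theta$, with the following property. Given $x$ and $J\supseteq E$, put $\hat c_i=c_i(x)$ for $i\in J$ and $\hat c_i=\max\{c_i(x),0\}$ otherwise. Suppose $\|\hat c\|\le\gamma$.*

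*(a) If $\lambda_i=0$ for $i\notin J$, then $L_r(x,\lambda)\le L(x,\lambda)+(1+\theta)\frac r2\sum_i\omega_i\hat c_i^2$.*

*(b) If $r\omega_i|c_i(x)|\le\lambda_i$ for $i\in J\setminus E$, then $L_r(x,\lambda)\ge L(x,\lambda)+(1-\theta)\frac r2\sum_i\omega_i\hat c_i^2$.*

*Proof.* Choose $\gamma$ so that $\sigma(u)$ lies between the two numbers $\frac{1\pm\theta}2\sum_i\omega_iu_i^2$ whenever $\|u\|\le\gamma$. Taking $u_i=-\hat c_i$ in (3.1) proves (a).

For (b), let $u+G(x)\le0$. Let $\tilde u_i$ be the point nearest to $u_i$ on the segment from $0$ to $-\hat c_i$. By (A2),

$$
\sigma(u)\ge\sigma(\tilde u)\ge\frac{1-\theta}2\sum_i\omega_i\tilde u_i^2.
$$

If $i\notin J$, then $\tilde u_i=-\hat c_i$ and $-\lambda_iu_i\ge\lambda_ic_i(x)$. If $i\in J\setminus E$, then $u_i\le\tilde u_i\le-c_i(x)$, and $t\mapsto-\lambda_it+(1-\theta)\frac r2\omega_it^2$ is nonincreasing for $t\le|c_i(x)|$. In both cases,

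$$
-\lambda_iu_i+(1-\theta)\frac r2\omega_i\tilde u_i^2\ge\lambda_ic_i(x)+(1-\theta)\frac r2\omega_i\hat c_i^2 .
$$

Summing over $i\le m$ proves (b). □

**Lemma 3.2.** *At a KKT pair, $L_r(x,\lambda)=f(x)$ and the left inequality in (2.2) holds. If $(x,\lambda)$ is a saddle point on $U$, then $L_r(x,\lambda)=f(x)$ and $x$ minimizes $f$ over the feasible part of $U$. A local saddle point is a KKT pair, and for every $K$ containing the indices active at $x$ it satisfies*

$$
\nabla^2_{xx}L(x,\lambda)+r\sum_{i\in K}\omega_i\nabla c_i(x)\nabla c_i(x)^T\succeq0. \tag{3.4}
$$

*Proof.* We have $L_r\ge L$ everywhere, and $L_r\le f$ at feasible points. Hence $\sup_{\lambda'}L_r(x,\lambda')$ equals $f(x)$ if $x$ is feasible and $+\infty$ otherwise. The first two assertions follow.

Let $(x,\lambda)$ be a local saddle point. If $c_i(x)<0<\lambda_i$, then $u=te_i$ with small $t>0$ gives $L_r(x,\lambda)<f(x)$. So complementarity holds. By Lemma 3.1(a), with $J$ the active set, $x$ locally minimizes $L(\cdot,\lambda)+(1+\theta)\frac r2\sum_{i\in J}\omega_ic_i^2$. This gives stationarity and, as $\theta\downarrow0$, inequality (3.4). □

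The next identity compares two stationary points. A superscript $k$ refers to the problem $P^k$.

**Lemma 3.3.** *Let $P^k\to(P)$, $x^k\to0$, $\lambda^k\to\lambda$, and $\bar\lambda^k\to\bar\lambda$. If $\nabla_xL^k(0,\lambda^k)=0=\nabla_xL^k(x^k,\bar\lambda^k)$, then*

$$
(\lambda^k-\bar\lambda^k)^T\big(c^k(x^k)-c^k(0)\big)=\tfrac12\big(H(\lambda)+H(\bar\lambda)\big)[x^k]+o(\|x^k\|^2). \tag{3.5}
$$

*Proof.* Expand $L^k(x^k,\lambda^k)-L^k(0,\lambda^k)$ about $0$, expand $L^k(0,\bar\lambda^k)-L^k(x^k,\bar\lambda^k)$ about $x^k$, and add. The Hessians converge to $H(\lambda)$ and $H(\bar\lambda)$ uniformly on the segments $[0,x^k]$. □

**Lemma 3.4.** *For every sufficiently small $\delta>0$, the origin is the only KKT point in $N_\delta$ of each problem that is sufficiently close to (P) and has one of the following types.*

*(i) The problem is $(f-t\sum_{i\in K}a_i^Tx+p,\ c)$, where $K\subseteq I$, $t\ge0$, $p(0)=0$, and $\nabla p(0)=0$.*

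*(ii) The problem is $(f,\ c-\tau\mathbf 1_{I\setminus K})$, where $\tau\ge0$ and $K=J(\lambda)$ for a multiplier satisfying the standard conditions.*

*(iii) The problem $(f',c')$ has $c'(0)=c(0)$ and has $0$ as a KKT point, and every multiplier of (P) satisfies the weak conditions.*

*Proof.* The origin is a KKT point in each case. If the lemma fails, there are problems $P^k\to(P)$ of one type, with one set $K$, and KKT pairs $(x^k,\bar\lambda^k)\to(0,\bar\lambda)$ with $x^k\ne0$. Here $\bar\lambda\in\Lambda$, and $J(\bar\lambda)\subseteq J(\bar\lambda^k)$ for large $k$.

For types (i) and (ii), take $\lambda^k=\bar\lambda+t_k\mathbf 1_K$, with $t_k=0$ for type (ii). MFCQ gives $t_k\mathbf 1_K\to0$. Since $H(\bar\lambda)[x]=2L(x,\bar\lambda)+o(\|x\|^2)$, identity (3.5) becomes

$$
2f(x^k)=t_k\sum_{i\in K}c_i(x^k)-(\bar\lambda+\bar\lambda^k)^Tc(x^k)+o(\|x^k\|^2).
$$

For $i\in J(\bar\lambda^k)$, the value $c_i(x^k)$ is $0$, or is $\tau_k\geq0$ for a relaxed inequality. Thus $f(x^k)\le o(\|x^k\|^2)$. For type (i), this contradicts (K1). For type (ii), it contradicts (K1) applied to the problem that keeps only the constraints in $K$.

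For type (iii), let $\lambda^k$ be a multiplier of $P^k$ at $0$. We may assume $\lambda^k\to\lambda\in\Lambda$ and $x^k/\|x^k\|\to d$. The left side of (3.5) equals $(\lambda^k)^Tc^k(x^k)$. It is nonpositive, and by (3.5) it is $O(\|x^k\|^2)$. Hence $\sum_i\lambda_ia_i^Td=0$, which together with feasibility gives $d\in M$. Also $(H(\lambda)+H(\bar\lambda))[d]\le0$, a contradiction. □

From now on, $\delta\le\delta_0$ is any radius for which Lemma 3.4 holds. In particular, $0$ is the only KKT point of (P) in $N_\delta$.

**Theorem 3.5.** *Assume (H), and let $r>r^\sharp$. There is $\eta>0$ such that every $\eta$-perturbation has a local minimizer in $N_\delta$, and each such minimizer, with a suitable multiplier, is a local saddle point of the perturbed $L_r$.*

*Proof.* Minimizers exist by (K6). Suppose that problems $P^k\to(P)$ have local minimizers $x^k\in N_\delta$ that give no local saddle point. Then $x^k\to0$ by (K6).

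The multiplier set at $x^k$ is convex, so it contains some $\lambda^k$ whose support contains all the other supports. After passing to a subsequence, the active set $A$ at $x^k$ and the set $J=J(\lambda^k)$ are constant, and $\lambda^k\to\lambda\in\Lambda$. The pair $(K,\lambda)$ is admissible whenever $J\subseteq K\subseteq A$. Write $H=H(\lambda)$, and define

$$
\begin{gathered}
K(d)=J\cup\{i\in A:a_i^Td\ge0\},\qquad Z=\{d:\|d\|=1,\ K(d)\ne\emptyset\},\\
\pi(d)=S_{K(d)}[d]=\sum_{i\in J}\omega_i(a_i^Td)^2+\sum_{i\in A\setminus J}\omega_i\max\{a_i^Td,0\}^2 .
\end{gathered}
$$

The set $Z$ is compact, and $\pi$ is continuous.

*Step 1. Some $d\in Z$ satisfies $H[d]+r\pi(d)\le0$.*

For fixed $k$, there are points $y\to x^k$ with $L^k_r(y,\lambda^k)<f^k(x^k)$. Let $d^k$ be a cluster point of $(y-x^k)/\|y-x^k\|$. Apply Lemma 3.1(b) and Taylor's formula, and let $\theta\downarrow0$. This gives the required inequality for $d^k$, with the derivatives of $P^k$ at $(x^k,\lambda^k)$ in place of $H$ and the $a_i$.

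If $J=\emptyset$, then $\lambda^k=0$ and $f^k(y)\le L_r^k(y,0)<f^k(x^k)$. The points $y$ are then infeasible, so $\nabla c_i^k(x^k)^Td^k\ge0$ for some $i\in A$. Thus, whether or not $J$ is empty, any cluster point of $(d^k)$ lies in $Z$ and satisfies the inequality.

*Step 2. If $d\in Z$ and $\pi(d)=0$, then $H[d]>0$.*

Suppose $H[d]\le0$, and put $K=K(d)$. Then $d\in T_K$, so $(K,\lambda)$ is not definite. Since $r^\sharp<\infty$, the facial condition holds. Hence the $a_i$, $i\in K$, are independent, and $H$ has a negative direction in $T_K$.

For large $k$, the gradients $\nabla c_i^k(x^k)$, $i\in K$, are also independent. All multipliers at $x^k$ are supported in $J\subseteq K$, so $\lambda^k$ is the only one.

By independence, each $d'\in T_K$ is a limit of vectors $d'_k$ orthogonal to these gradients. If $d'$ is near $d$, then $a_i^Td'<0$ for $i\in A\setminus K$, so $d'_k$ is critical at $x^k$ for large $k$. By (K2), $H[d']\ge0$. Now (K5) makes $H$ positive semidefinite on $T_K$, a contradiction.

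*Step 3.* By Step 2 and compactness, $\min_Z(H+\rho\pi)>0$ for large $\rho$. By Step 1 and continuity, this minimum equals $0$ for some $\rho\ge r$. Let it be attained at $d$, and put $K=K(d)$.

Step 2 gives $\pi(d)>0$, so all unit vectors near $d$ belong to $Z$. Near $d$ we have $\pi\le S_K[\,\cdot\,]$, with equality at $d$. By (K5),

$$
H+\rho S_K\succeq0,\qquad (H+\rho S_K)[d]=0,\qquad S_K[d]>0 .
$$

The first relation and the facial condition show that $(K,\lambda)$ is definite. The three relations together give $r(K,\lambda)=\rho\ge r>r^\sharp$, contradicting (3.3). □

For the converse, spoiling one minimizer is not enough, because a perturbation may create others. The following lemma removes them all.

**Lemma 3.6.** *Let $Q$ be an $\eta_0$-perturbation whose only KKT point in $N_\delta$ is $0$. With all notation referring to $Q$, suppose that $(K,\lambda)$ is definite, $K=J(\lambda)$, and*

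$$
(H(\lambda)+rS_K)[z]<0\quad\text{for some }z. \tag{3.6}
$$

*Then there are arbitrarily small constant shifts of the constraints of $Q$ after which $L_r$ has no local saddle point with $x\in N_\delta$.*

*Proof.* The problem $Q$ satisfies (H). Relax its constraints in $I\setminus K$ by a small constant. By (K6) and Lemma 3.4(ii), applied to $Q$, the origin remains the only KKT point in $N_\delta$. We may therefore assume $I=K$.

Put $w_i=\nabla^2c_i(0)[z]$ for $i\in K$ and $w_i=0$ otherwise. Replace $c$ by $c-\tau w$. Suppose that local saddle points $(x^k,\bar\lambda^k)$ with $x^k\in N_\delta$ exist for a sequence $\tau_k\downarrow0$. By (K6) and (3.4), we may assume

$$
x^k\to0,\qquad\bar\lambda^k\to\bar\lambda\in\Lambda,\qquad H(\bar\lambda)+rS_K\succeq0. \tag{3.7}
$$

Comparing (3.6) with (3.7) gives

$$
(\bar\lambda-\lambda)^Tw=(H(\bar\lambda)-H(\lambda))[z]>0.
$$

Let $e^k=c(x^k)-\tau_kw$. Complementarity gives $(\bar\lambda^k)^Te^k=0$. Feasibility and $J(\lambda)=K$ give $\lambda^Te^k\le-\kappa\|e^k_K\|$. With $\lambda^k=\lambda$, the left side of (3.5) is therefore, for large $k$,

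$$
\lambda^Te^k-\tau_k(\bar\lambda^k-\lambda)^Tw\le-\kappa\big(\|e_K^k\|+\tau_k\big)<0 .
$$

It follows from (3.5) that $x^k\ne0$ and $\|c_K(x^k)\|=O(\|x^k\|^2)$. Any cluster point $d$ of $x^k/\|x^k\|$ thus lies in $T_K$ and satisfies $(H(\lambda)+H(\bar\lambda))[d]\le0$. But $H(\lambda)[d]>0$ by definiteness, and $H(\bar\lambda)[d]\ge0$ by (3.7). This is a contradiction. □

**Theorem 3.7.** *Assume (H), and let $0<r<r^\sharp$. For every $\eta>0$ there is an $\eta$-perturbation for which $L_r$ has no local saddle point with $x\in N_\delta$.*

*It can be obtained by adding a polynomial of degree at most two to $f$ and affine functions to the constraints. If $r^\sharp<\infty$, it suffices to add a linear function to $f$ and constants to the constraints.*

*Proof.* We construct a problem arbitrarily close to (P) to which Lemma 3.6 applies. By (3.3), one of the following three cases occurs, and the first occurs when $r^\sharp<\infty$.

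*Case 1. Some definite pair $(K,\lambda)$ has $r<r(K,\lambda)$.*

Then (3.6) holds. Subtract $t\sum_{i\in K}a_i^Tx$ from $f$, with $t>0$ small; we call this operation *tilting*. The new problem has the multiplier $\lambda+t\mathbf 1_K$, and $J(\lambda+t\mathbf 1_K)=K$. Definiteness and (3.6) persist by continuity. By Lemma 3.4(i), the origin is the only KKT point in $N_\delta$.

*Case 2. Some pair $(K,\lambda)$ with $K\ne\emptyset$ is singular.*

Choose a unit vector $d\in T_K$ with $H(\lambda)[d]=0$, and choose $j\in K$. Add $s(d^Tx)(a_j^Tx)$ to $f$. The new Hessian $H'$ agrees with $H(\lambda)$ as a form on $T_K$, and

$$
(H'+rS_K)[d]=0,\qquad (H'+rS_K)d=H(\lambda)d+sa_j.
$$

The last vector is nonzero for all small $s>0$, so $H'+rS_K$ is not positive semidefinite. Adding a sufficiently small positive multiple of $\|x\|^2$ to $f$ preserves this and makes the pair definite. Now tilt as in Case 1. The total perturbation has type (i) in Lemma 3.4.

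*Case 3. Case 2 does not occur, but some admissible pair with dependent gradients is not definite.*

We first show that every multiplier satisfies the weak conditions. Otherwise, a segment in $\Lambda$ starting at $\lambda^*$ contains some $\lambda'\ne\lambda^*$ such that $H(\lambda')$ is nonnegative on $M$ and vanishes at some $d\in M\setminus\{0\}$. Put $K'=\{i\in I:a_i^Td=0\}$. By (K5), $(K',\lambda')$ is singular, so $K'=\emptyset$. Then $\lambda'=0$ and $\nabla f(0)=0$. MFCQ gives $\Lambda=\{0\}$, contradicting $\lambda'\ne\lambda^*$.

Now take a pair $(K,\lambda)$ with dependent gradients that is not definite, with $K$ maximal. Since $T_I\subseteq M$, we have $K\ne I$. Choose $i\in I\setminus K$; by maximality, $(K\cup\{i\},\lambda)$ is definite. Since $(K,\lambda)$ is not singular, some $z\in T_K$ has $H(\lambda)[z]<0$.

Choose $j\in K$ such that $a_j$ lies in the span of the other gradients indexed by $K$. For small $s>0$, make the replacements

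$$
c_j\mapsto c_j+s\,a_i^Tx,\qquad f\mapsto f-s\lambda_j\,a_i^Tx .
$$

The pair $(0,\lambda)$ remains a KKT pair with the same Hessian. The new subspace $T_K$ is the old $T_{K\cup\{i\}}$, so $(K,\lambda)$ becomes definite. The new value of $S_K[z]$ is $\omega_js^2(a_i^Tz)^2$, so (3.6) holds for small $s$. Finally, tilt using the new gradients. The total perturbation has type (iii) in Lemma 3.4. □

Under linear independence, one perturbation works for all penalty parameters at once.

**Theorem 3.8.** *Assume (H). Suppose that the $a_i$, $i\in I$, are linearly independent and that the facial condition fails. Then there are problems arbitrarily close to (P) for which $0$ is the unique minimizer over $N_\delta$, but for which no $r>0$ gives a local saddle point of $L_r$ with $x\in N_\delta$.*

*Proof.* There is a singular pair $(K,\lambda)$ with $K\neq\emptyset$. Complete the functions $\xi_i=c_i(x)$, $i\in I$, by linear functions to a system of $C^2$ coordinates $\xi$ near $0$. In these coordinates,

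$$
L(\cdot,\lambda)=q(\xi)+R(\xi),
$$

where $q$ is a quadratic form and $R$ vanishes at $0$ together with its first two derivatives. On $V=\{\xi:\xi_K=0\}$, the form $q$ is positive semidefinite and vanishes at some $\zeta\ne0$.

Fix $j\in K$ and a smooth, compactly supported function $\chi$ equal to $1$ near $0$. Put

$$
f_t=f-t\sum_{i\in K}\xi_i+t(\zeta^T\xi)\xi_j+t\|\xi\|^4-\chi(\xi/t)R(\xi),
$$

where the last term is extended by zero outside the chart. On its support, the derivatives of $R$ of order $k\le2$ are $o(t^{2-k})$. Hence $f_t\to f$ in $C^2$ as $t\downarrow0$. Fix a small $t>0$. By Lemma 3.4(i), the only KKT pair of $(f_t,c)$ over $N_\delta$ is $(0,\lambda+t\mathbf 1_K)$.

Now relax the constraints in $I\setminus K$ by $\tau>0$. For small $\tau$, (K6) shows that every KKT point in $N_\delta$ has all constraints in $K$ active and lies where $\chi(\xi/t)$ is identically $1$. It is therefore a KKT point of the strictly convex function $q+t\|\xi\|^4$ on the polyhedron

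$$
\{\xi\in V:\xi_i\le\tau,\ i\in I\setminus K\}.
$$

So it is the origin. By (K6) and (K2), the origin is also the unique minimizer over $N_\delta$.

At the origin, (3.4) would require the form

$$
q(\xi)+t(\zeta^T\xi)\xi_j+\frac r2\sum_{i\in K}\omega_i\xi_i^2
$$

to be positive semidefinite. This form vanishes at $\zeta$. Its gradient there is $\nabla q(\zeta)+t\|\zeta\|^2e_j$, which is independent of $r$ and is nonzero for all small $t>0$. Thus (3.4) fails for every $r$. □

In Theorem 3.5, the neighborhood on which the saddle inequality holds may depend on the perturbation. We now determine when it can be fixed. The sufficiency below is a routine consequence of Kojima's hypothesis; the new part is the necessity.

**Theorem 3.9.** *Assume (H). For every sufficiently small $\delta>0$, the following are equivalent.*

*(a) Every $\lambda\in\Lambda$ satisfies the standard conditions.*

*(b) Every problem sufficiently close to (P) has a saddle point of $L_r$ on $N_\delta$ for some $r>0$, which may depend on the problem.*

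*When they hold, a single $r$ works for all sufficiently close problems.*

*Proof.* Assume (a). We claim that, for some integer $k$, every KKT pair over $N_{1/k}$ of every $(1/k)$-perturbation is a saddle point of $L_k$ on $N_{1/k}$. Together with (K6), this gives (b) with a single $r$.

If the claim fails, there are $P^k\to(P)$, KKT pairs $(x^k,\lambda^k)$, and points $y^k$ such that $x^k,y^k\to0$ and $L^k_k(y^k,\lambda^k)<f^k(x^k)$. We may assume $\lambda^k\to\lambda\in\Lambda$. Put $J=J(\lambda)$, and use (K4) to choose $\rho$ with $H(\lambda)+\frac\rho2S_J\succ0$. For large $k$, monotonicity in $r$ and Lemma 3.1(b) give

$$
L_k^k(y^k,\lambda^k)\ge L^k(y^k,\lambda^k)+\frac\rho4\sum_{i\in J}\omega_ic_i^k(y^k)^2 .
$$

The function on the right is convex on a fixed ball about $0$. At $x^k$ it has value $f^k(x^k)$ and gradient zero. This contradicts the choice of $y^k$.

Now suppose that (a) fails. We first create two global minimizers, and then make their multipliers incompatible.

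*Step 1. Preparation.* There are an admissible pair $(K,\lambda)$ and vectors $b$ and $z\in T_K$ such that

$$
H(\lambda)\succeq0\ \text{ on }T_K\cap b^\perp,\qquad b^Tz=1,\qquad H(\lambda)[z]\le0. \tag{3.8}
$$

If there is a singular pair, with $K=\emptyset$ allowed, take $b=z$ to be a unit null vector of its form. If there is none, then $(I,\lambda)$ is definite for every $\lambda\in\Lambda$, because $\Lambda$ is connected and $(I,\lambda^*)$ is definite. In that case take a pair that is not definite, with $K$ maximal, and let $b=a_i$ for some $i\in I\setminus K$.

For small $t>0$, make the replacements

$$
f\mapsto f-t\sum_{i\in K}c_i+t\big(\|x\|^2-2\|z\|^2(b^Tx)^2\big),\qquad\lambda\mapsto\lambda+t\mathbf 1_K .
$$

By (K1), the origin remains the unique minimizer over $N_\delta$. Now $J(\lambda)=K$, the form $H(\lambda)$ is positive definite on $T_K\cap b^\perp$, and $H(\lambda)[z]<0$. By (K4), there is $\rho>0$ with

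$$
L(x,\lambda)+\rho\|c_K(x)\|^2+\rho(b^Tx)^2\ge0\quad\text{near }0. \tag{3.9}
$$

If $K\ne\emptyset$, then $\lambda\ne0$, so $\nabla f(0)\ne0$ by MFCQ. If $K=\emptyset$, then $\nabla^2f(0)$ has one negative and $n-1$ positive eigenvalues, so $\nabla f$ is injective near $0$.

*Step 2. Two minimizers.* Let $\tau>0$. For $i\in K$, let $\ell_i(x)=\alpha_i+\beta_ib^Tx$ agree with $c_i$ at the two points $\pm\tau z$. Since $a_i^Tz=0$, we have $\alpha_i=O(\tau^2)$ and $\beta_i=O(\tau)$. Define

$$
c_i^\tau=\begin{cases}c_i-\ell_i,&i\in K,\\ c_i-\sqrt\tau,&i\notin K,\end{cases}\qquad
f^\tau=L(\cdot,\lambda)-\sum_{i\in K}\lambda_ic_i^\tau .
$$

Then $(f^\tau,c^\tau)\to(f,c)$. For small $\tau$, both points $\pm\tau z$ are feasible, and $f^\tau(\pm\tau z)\le-\kappa\tau^2$.

The feasible points of $N_\delta$ with $f^\tau\le0$ tend uniformly to $0$ as $\tau\downarrow0$. At these points, (3.9) gives

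$$
f^\tau(x)\ge\kappa\|c_K^\tau(x)\|-C\big(\|c_K^\tau(x)\|^2+\tau^4+(b^Tx)^2\big).
$$

Hence, for any fixed $v_0>0$ and all small $\tau$,

$$
f^\tau(x)\ge-C\tau^4-v_0|b^Tx|\quad\text{for every feasible }x\in N_\delta. \tag{3.10}
$$

For $|v|\le v_0$, minimize $f^\tau-v\,b^Tx$ over the feasible part of $N_\delta$. Testing $\pm\tau z$ shows that the minimum is at most $-\kappa\tau^2$. By (3.10), no minimizer has $b^Tx=0$. For the same reason, all minimizers have $b^Tx>0$ when $v=v_0$, and $b^Tx<0$ when $v=-v_0$.

Consider the set of $v$ admitting a minimizer with $b^Tx\ge0$, and the set admitting one with $b^Tx\le0$. These sets are closed and nonempty, and they cover $[-v_0,v_0]$. They therefore meet, so some $v$ has two distinct minimizers $x_1,x_2$.

By (K6), both minimizers tend to $0$ with $v_0$ and $\tau$. By the last observation of Step 1, the gradient of the objective cannot vanish at both.

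*Step 3. Incompatible multipliers.* Rename the resulting problem $(f,c)$, and label its minimizers so that $\nabla f(x_2)\neq0$. After adding a small positive multiple of $\|x-x_1\|^2\|x-x_2\|^2$ to $f$, they are its only minimizers over $N_\delta$.

Choose disjoint closed balls $U_1,U_2\subset\operatorname{int}N_\delta$ centered at these points, with $\nabla f\ne0$ on $U_2$. Put

$$
\varphi_j(u)=\min\{f(x):x\in U_j,\ c(x)+u\in D\},\qquad j=1,2 .
$$

By (K3) and (K6), both functions are Lipschitz near $0$. By Rademacher's theorem, we can choose an arbitrarily small $u$ at which both are differentiable.

Let $\psi:\mathbb R^n\to[0,1]$ be smooth, equal to $0$ on $U_1$ and to $1$ on $U_2$. For small $s>0$, define

$$
\tilde f=f+\big(\varphi_1(u)-\varphi_2(u)\big)\psi,\qquad\tilde c=(1+s\psi)(c+u).
$$

This problem tends to $(f,c)$ as $(u,s)\to0$. By (K6), its minimum over $N_\delta$ is $\varphi_1(u)$, attained in the interior of each $U_j$.

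Suppose that it has a saddle point on $N_\delta$ for some $r$, with multiplier $\lambda$. If $w$ is small, $y\in N_\delta$, and $\tilde c(y)+w\in D$, then Lemma 3.2 and (3.1) give

$$
\varphi_1(u)\le L_r(y,\lambda)\le\tilde f(y)-\lambda^Tw+C\|w\|^2 .
$$

Minimizing over $U_1$ and over $U_2$ yields

$$
\begin{aligned}
\varphi_1(u+w)&\ge\varphi_1(u)+\lambda^Tw-C\|w\|^2,\\
\varphi_2\Big(u+\frac w{1+s}\Big)&\ge\varphi_2(u)+\lambda^Tw-C\|w\|^2 .
\end{aligned}
$$

Therefore

$$
\nabla\varphi_1(u)=\lambda,\qquad\nabla\varphi_2(u)=(1+s)\lambda. \tag{3.11}
$$

Since $L_r\le\tilde f$ at feasible points, a minimizer in $U_2$ also forms a saddle point with $\lambda$. It thus forms a KKT pair with $\lambda$, and so $\lambda\ne0$. Consequently, (3.11) is possible for at most one value of $s$. Every other small $s$ shows that (b) fails. □

In both examples below, $\sigma(u)=\frac12\|u\|^2$.

**Example 3.10.** For $0\le\beta\le2$, take

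$$
\begin{aligned}
\min\quad&\tfrac12(x_1^2+x_2^2)+\beta x_1x_2+(x_1-x_2)x_3+(x_1-x_2)^4,\\
\text{s.t.}\quad&-x_1\le0,\qquad-x_2\le0,\qquad x_3=0 .
\end{aligned}\tag{3.12}
$$

At the origin, the gradients are independent, $\Lambda=\{0\}$, and the weak conditions hold. The standard conditions hold exactly when $\beta<1$. The Hessian is

$$
H=\begin{pmatrix}1&\beta&1\\ \beta&1&-1\\ 1&-1&0\end{pmatrix}.
$$

For $K=\{1,3\}$ and $K=\{2,3\}$, a Schur complement shows that $H+6S_K\succ0$, because $5(7-\beta^2)>(1+\beta)^2$. Hence $L_6(x,0)\ge0$ if $x_1\le0$ or $x_2\le0$. If $x_1,x_2\ge0$, then

$$
L_6(x,0)\ge\tfrac12(x_1-x_2)^2+(x_1-x_2)x_3+3x_3^2\ge0.
$$

So $r=6$ gives the unperturbed problem a global saddle point for every $\beta\in[0,2]$.

The pair with $K=\{3\}$ is definite for $\beta<1$, is singular for $\beta=1$, and has a negative direction for $\beta>1$. Thus

$$
r^\sharp=\frac2{1-\beta}\quad(\beta<1),\qquad r^\sharp=+\infty\quad(\beta=1),\qquad r^\sharp<6\quad(1<\beta\le2).
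$$

In particular, the facial condition is not implied by the weak conditions and does not imply the standard ones. Even when finite, $r^\sharp$ can exceed the penalty needed for the unperturbed problem by an arbitrary factor.

For $\beta=1$, the loss of the saddle point is explicit. Relax the inequalities to $x_1,x_2\ge-\tau$ with any $\tau>0$. The origin is the only local minimizer, and its only multiplier is $0$. For every $r>0$ and all small $s\neq0$,

$$
L_r\big((s/2,-s/2,-s/r),0\big)=s^4-\frac{s^2}{2r}<0 .
$$

**Example 3.11.** The standard conditions at a single multiplier do not make $r^\sharp$ finite. Take

$$
\min\ x_2+x_1x_2\qquad\text{s.t.}\quad x_1^2-x_2\le0,\qquad 2\tau^2-x_1^2-x_2\le0. \tag{3.13}
$$

For $\tau=0$, MFCQ holds at the origin, and $\lambda=(1,0)$ satisfies the standard conditions. However, $\lambda=(\frac12,\frac12)$ gives a singular pair, so $r^\sharp=+\infty$.

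For small $\tau>0$, the only local minimizers in $N_{1/2}$ are $(\pm\tau,\tau^2)$. At these points, (3.4) reads

$$
\begin{pmatrix}8r\tau^2\mp\tau&1\\1&2r\end{pmatrix}\succeq0 .
$$

Either sign forces $16(r\tau)^2+2r\tau\ge1$, and hence $r>1/(6\tau)$.

Under MFCQ, these results mark how far the existence theorem of [5] extends to perturbed data. The weak conditions suffice for a single problem. A penalty parameter valid for all nearby problems requires exactly the facial condition, and a ball valid for all nearby problems requires exactly the standard conditions at every multiplier. We make no claim for $r=r^\sharp$, for points violating MFCQ, or for an active abstract constraint $x\in X$.
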